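# Asymptotically Optimal Version Age for Random Phone Call Gossip with File Slicing and Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ nodes that track changing files by calling one another uniformly at random. Each file is sliced into $\ell$ pieces. In each $1/\ell$ fraction of a time slot, a node may answer all its callers but downloads at most one piece-sized packet. Kaswan and Ulukus showed that slicing gives $O(1)$ version age for one file and that coding gives $O(n)$ version age for $n$ files. We find the optimal ages asymptotically. For one file updated at rate $\lambda$ per slot, with $\ell\le n^{1/40}$, the minimum average age is $\lambda\big(1+(\log_3 n+O(\log\ell+\log\log n))/\ell\big)$. For $k$ files updated in every slot, with $k\ell\le n^{1/40}$, it is $(k+1)/2+(\log_3 n+O(\log(k\ell)+\log\log n))/\ell$. For $n$ unsliced files updated in every slot, it is $n/2+\Theta(\log n)$. The lower bounds allow arbitrary coding, provided that headers carry no file contents, and they drop by at most $1/2$ without the download limit.

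## I. Introduction

Large networks often have to keep many copies of changing data up to date without a central scheduler. Gossip protocols [1], [2] do this through random pairwise contacts, in which the two nodes act only on what they know themselves.

Most work on gossip with several messages measures the time needed to deliver one batch. Random linear coding (RLC) spreads $n$ messages to $n$ nodes in $O(n)$ rounds [3]. The analysis in [4] gives $O(k+\log n)$ rounds for $k$ messages, with sharper constants in some cases. In [5], the INTERLEAVE protocol spreads $\ell$ pieces in $9\ell+O(\log n)$ rounds, and the ADVOCATE protocol completes an all-to-all exchange in $n+O(\log n)$ rounds. For streams, [6] obtains a typical per-piece delay of $\log_2 n+O(1)$ at any fixed rate below capacity.

When the data keep changing, a natural metric is the *version age*, the number of versions by which a node trails the source. It is $\Theta(\log n)$ for plain Poisson gossip on a complete graph [7]. Later work treats general graphs [8] and obtains constant age by reallocating the network's transmission rate to fresh nodes [9]; see the survey [10]. The closest work is that of Kaswan and Ulukus [11], who restart a batch protocol periodically. They obtain age $O(1)$ for one file with $\Omega(\log n)$ pieces, and age $O(n)$ for $n$ files. At the parameters they evaluate, their upper bounds are at least $36$ and $12n$. They give no lower bounds, which leaves open how small the age can be.

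In this work, we replace both bounds by asymptotically matching upper and lower bounds. We assume that a node downloads one packet at a time and may answer all its callers.

- For a single file and $\ell\le n^{1/40}$, we find the optimal age for every update process of a given rate $\lambda$ (Theorem 1). With $\ell=\lfloor\log_2 n\rfloor$, as in [11], it tends to $(1+\log_3 2)\lambda\approx1.63\lambda$.
- For $k$ files updated in every slot and $k\ell\le n^{1/40}$, we prove the corresponding formula (Theorem 2).
- For $n$ unsliced files updated in every slot, the optimum is $n/2+\Theta(\log n)$ (Theorem 3).

A faster batch protocol would not give the last result, because the restart scheme of [11] has age at least $n-2$ in this setting. A stream of fixed rate below capacity would not give it either, because only an $O(\log n/n)$ fraction of the calls may be wasted. Our protocols instead release one piece per round and overlap the spreading of new pieces with the completion of old ones.

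Several ingredients are borrowed. The tripling of a rumor under simultaneous push and pull is from [2]. Giving priority to new pieces appears in [5], [6], and ADVOCATE [5] already uses a pull that falls back on any useful piece. Coding within generations is from [12], and tracking dual vectors is the method of [4]. Bounding age through the gaps between deliveries is standard in scheduling [13].

## II. Gossiping with a Single File

We describe the model and prove the lemmas for $k\le n$ files, since Section III reuses them. Node $f$ is the *source* of file $f$. Each version consists of $\ell$ pieces of $b$ bits. A slot consists of $\ell$ *minislots*, and minislot $t$ ends at time $t$.

All nodes are up to date at time $0$. At each time $w\ell$, $w\ge1$, each file is updated with probability $\lambda\in(0,1]$. Updates may depend on one another arbitrarily, but they are independent of the calls and of the protocol's coins.

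In each minislot, every node calls an independent, uniformly random other node, its *target*. A call carries at most one $b$-bit packet, pushed or pulled, computed from what the sender held at the start of the minislot. A node may answer all its callers, which is the soft upload constraint of [5]. Since a slot is the time needed to receive a file, a node keeps at most one packet per minislot and discards any others unread. We call this the *download limit*. INTERLEAVE obeys an upload limit instead, so we also prove lower bounds without the download limit.

Nodes share a clock and know $n,k,\ell$. Headers and pull requests are free, but carry no file contents. Formally, the calls, coins and update times so far determine all headers and requests, which packets are sent and kept, and which versions are decoded. Decoding must be correct for all file contents. Our protocols use headers and requests of $\mathrm{polylog}(n)$ bits. They treat pieces as vectors over a field $\mathbb F_q$, and we assume that $\log_2 q$ divides $b$.

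Let $X^{if}_t$ be the version age of file $f$ at node $i$ at time $t$. The average age is
$$\Delta=\limsup_{H\to\infty}\frac1{nkH}\sum_{t\le H}\sum_{i,f}\mathbb E[X^{if}_t],$$
and $\Delta^*$ is its infimum over all protocols. Throughout, $n$ is sufficiently large and implied constants are absolute.

**Theorem 1.** *Let $k=1$ and $\ell\le n^{1/40}$. For every update process of rate $\lambda$,*
$$\lambda\Big(1+\frac{\log_3 n-4}{\ell}\Big)\le\Delta^*\le\lambda\Big(1+\frac{\log_3 n+O(\log\ell+\log\log n)}{\ell}\Big).$$
*The upper bound is achieved at every node. Without the download limit, the lower bound holds after subtracting $\lambda/2$.*

In this range, for fixed $\lambda$, bounded age is therefore possible if and only if $\ell=\Omega(\log n)$. We first prove the lower bound, then reduce the upper bound to a streaming problem.

**Lemma 1.** *If $k=1$ or $\lambda=1$, every protocol satisfies*
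$$\Delta\ge\lambda\Big(\frac{k+1}2-\frac kn+\frac{\log_3(n/k)-3}{\ell}\Big).$$
*Without the download limit, this holds with $k/2$ in place of $(k+1)/2$.*

**Proof.** Condition on the files being updated at time $w\ell$, and call a version *new* if it is created then or later. Let $M(x)$ count the pairs $(i,f)$ for which node $i$ has no new version of $f$ at time $w\ell+x$. Each such pair contributes one unit of age, and different values of $w$ contribute different units. It suffices to bound $\frac{\lambda}{nk\ell}\sum_{x\ge0}\mathbb E[M(x)]$ from below, by estimates that do not depend on $w$.

Let $S_0$ be the set of sources. Obtain $S_j$ from $S_{j-1}$ by adding every node joined to $S_{j-1}$ by a call in minislot $w\ell+j$. Given $S_{j-1}$, the expected number of calls touching it is at most $2|S_{j-1}|$. Hence
$$\mathbb E|S_j|\le k3^j.\tag{1}$$
At time $w\ell+j$, the data of nodes outside $S_j$ do not depend on new versions. Moreover, a node that decodes $r$ new versions from other sources must have received at least $r\ell$ packets that depend on new versions. Indeed, with the randomness and all other contents fixed, these packets must distinguish $2^{r\ell b}$ possibilities.

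A non-source node that first enters $S_j$ at $j=\theta$ therefore holds at most $\lfloor(x-\theta+1)^+/\ell\rfloor$ new versions at time $w\ell+x$. It contributes at least $k(\theta-1)+\ell k(k+1)/2$ to $\sum_xM(x)$. Likewise, a source contributes at least $\ell k(k-1)/2$. Put $s=\lfloor\log_3(n/k)\rfloor$. By (1), the expected sum of $\theta-1$ over the non-source nodes is
$$\sum_{j\ge1}\big(n-\mathbb E|S_j|\big)\ge\sum_{j=1}^s(n-k3^j)\ge n(s-3/2).$$
Adding the contributions gives the first bound.

Without the download limit, the expected number of packets depending on new versions that are sent by time $w\ell+x$ is at most $k3^x$. For $x\ge s$, it is also at most $n(x-s+1)$. With $P=(n-1)k$, we get
$$\sum_x\mathbb E[M(x)]\ge\sum_{x<s}\Big(P-\frac{k3^x}{\ell}\Big)+\sum_{y\ge1}\Big(P-\frac{ny}\ell\Big)^+\ge Ps-\frac n2+\frac{P^2\ell}{2n}-\frac P2.$$
After division by $nk\ell$, this is at least $k/2-k/n+(s-2)/\ell$. ∎

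For the upper bound, we divide time into independent cycles of $C$ minislots, where $\ell$ divides $C$. Unlike in [11], a cycle carries many versions of each file. Its first $K$ minislots, where $k\ell$ divides $K$, form slots that are assigned to the files in round-robin order. At the start of its slot, a source samples its current version, and then releases one piece per minislot. Thus piece $p$ of the cycle is released in minislot $p$. The protocol ignores the update times.

**Lemma 2.** *Suppose that $C\ge K+D$ and that, in each cycle, with probability at least $1-\varepsilon$, node $i$ decodes every piece $p$ by time $p+D$. Then its time-average expected age for each file is at most*
$$\lambda\left(\frac{k+1}2+\frac1\ell\Big(D+\frac{(k\ell+C-K)^2}{2C}+\frac{\varepsilon C}{1-\varepsilon}\Big)\right).$$

**Proof.** Consider an update that waits $y$ slots until its file is next sampled. It counts towards the age for at most $(y+1)\ell+D+CF$ minislots, where $F$ is the number of consecutive failed cycles starting with the cycle of that sample. We have $\mathbb E[F]\le\varepsilon/(1-\varepsilon)$.

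Samples of a file are $k$ slots apart, except for one gap of $k+(C-K)/\ell$ slots per cycle. The average of $y$ over the slots of a cycle is thus at most $(k-1)/2+(k\ell+C-K)^2/(2C\ell)$. Multiplying the average duration by the rate $\lambda/\ell$ of updates per minislot proves the claim. ∎

### A. An Achievable Gossiping Protocol: SEED-MIX-FILL

Assume that $k\ell\le n^{1/40}$, and set
$$L=\lceil5\log_2(k\ell+\log_2n)\rceil,\quad q=2^L,\quad m=60L,\quad T=\lfloor\log_3(n/q^5)\rfloor,\quad D=T+8m.$$
Let $K$ be the largest multiple of $mk\ell$ that is at most $\sqrt q$. Since $m$ and $D$ are $O(\log n)$, we have
$$(\log_2n)^5\le q\le n^{1/7},\qquad K\ge\sqrt q/2,\qquad(D+3k\ell)^2=o(K).\tag{2}$$

A run of the protocol lasts $K+D$ minislots. For $1\le g\le K/m$, *generation* $g$ consists of the pieces $(g-1)m+1,\dots,gm$. Its *period* consists of the minislots $T+gm+1,\dots,T+(g+1)m$, the first $4m/5$ of which are *mixing* minislots. A generation is *ready* once its period has ended.

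Each packet is a linear combination of the pieces of one generation. Node $i$ stores the span $W_i^g\subseteq\mathbb F_q^m$ of its coefficient vectors for generation $g$, and decodes the generation when this span is full. There are three rules.

1. **Seed.** In minislot $p$, the source of piece $p$ pushes it. Sources do nothing else during the run. All other nodes start out *free*. A free node that obtains piece $p$ under this rule becomes a *carrier* of $p$ for the rest of the run. In minislots $p+1,\dots,p+T$, the carriers of $p$ are *active*: they push $p$ and answer every pull with $p$. Carriers never download. A free node pulls in every minislot, but if pushes arrive, it keeps one of them instead of the answer.

2. **Mix.** Free nodes and inactive carriers are *helpers*. In a mixing minislot of period $g$, a helper draws, independently for each pull, a uniform vector from its space for generation $g$. It sends the corresponding packet if the vector lies outside the caller's space.

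3. **Fill.** Any other pull addressed to a helper is a *fill*. The first $T+2m$ fills of a node are left empty. Each later fill names the caller's oldest undecoded ready generation, if there is one. The helper answers with a vector of that generation outside the caller's space, if it has one.

A pull request contains the caller's spaces for the two generations concerned. The empty fills create a backlog, so that a node has something useful to ask for whenever mixing does not help it.

**Lemma 3.** *Suppose that in every minislot a node pulls from a helper and keeps the answer, and that all its fills that name a generation are answered. Then it decodes every piece $p$ by time $p+T+8m$. This holds for any $T\ge0$ and any $m\ge35$ divisible by $5$. When $T=0$, it also holds if, for at most one piece $p$ per generation, the node adds that piece to its space in minislot $p$ instead of pulling.*

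**Proof.** Let the node's *count* be the sum of its dimensions plus the number of initial empty fills it has used. Put $t_g=T+(g+1)m$. We claim that the count equals $t$ at every time $t\le t_{K/m}$.

At the start of such a minislot $t$, there are $r=(\lfloor(t-1-T)/m\rfloor-1)^+$ ready generations, and $T+2m+rm\ge t$. If the count is $t-1$, then an empty fill remains or some ready generation is undecoded. The count therefore increases by one whichever rule applies, which proves the claim.

At time $t_g$, the node has at most one dimension in generations after $g$. Its remaining empty fills and its missing dimensions in generations $1,\dots,g$ thus total at most
$$T+2m+gm-(t_g-1)=m+1.$$
Every subsequent fill reduces this total until it is zero. The next $6m$ minislots contain at least $6(m/5-1)\ge m+1$ fills. So generation $g$ is decoded by time $T+(g+7)m$, which is at most $p+T+8m$ for each of its pieces. ∎

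We use three standard bounds for a sum $B$ of at most $n$ independent indicators with mean $\nu$:
$$\mathbb P(B\le(1-\delta)\nu)\le e^{-\delta^2\nu/2},\qquad\mathbb P(B\ge\nu+r)\le e^{-2r^2/n},\qquad\mathbb P(B\ge r)\le2^{-r}\ \text{ if } r\ge6\nu.$$
Call a minislot *calm* if at most $n/q^3$ nodes are non-free at its start. Our one-step estimates are conditional on the past. We apply them only until the first violation of their hypotheses, and add the failure probabilities.

**Lemma 4.** *With probability $1-O(1/q)$, every minislot is calm and every piece acquires at least $n/q^6$ carriers.*

**Proof.** As in (1), a piece has at most $3^T\le n/q^5$ carriers in expectation. By Markov's inequality, the $K$ pieces together have more than $n/(2q^3)$ carriers with probability at most $2q^{-3/2}$. Since $k\le n/(2q^3)$, this proves the first assertion.

Fix a piece $p$, and let $N$ be its current number of carriers. In a calm minislot, reveal the pushes of all other pieces first, and then the pushes of $p$ one at a time. There are at most $n/q^3$ pushes. So each push of $p$ reaches a free node not yet hit by a push, and recruits it, with conditional probability at least $1-2/q^3$.

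Except with probability $4/q^2$, none of the first $2q$ pushes of $p$ fails. In that case $N$ at least doubles in every minislot that starts with $1\le N<q$, because these minislots and the source's push use fewer than $2q$ pushes in total. Hence $N\ge q$ after $L\le T$ active minislots.

Now let $N\ge q$ and $\eta=q^{-1/5}$. The number of nodes recruited by pushes dominates a binomial variable of mean $(1-2/q^3)N$. Given the pushes, at least $n-2n/q^3$ free nodes have not been hit. The number of these that call a carrier of $p$ is binomial with at least the same mean. Both numbers are at least $(1-\eta)N$, except with probability $\exp(-\Omega(q^{3/5}))$, and then $N$ grows by a factor of at least $3(1-\eta)$.

By (2), $T\le1/\eta$, so $(1-\eta)^T\ge1/4$. The final number of carriers is therefore at least
$$\frac{q\,3^{T-L}}4\ge\frac{n}{12\,q^{4+\log_23}}\ge\frac n{q^6}.$$
A union bound over the pieces and minislots completes the proof. ∎

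Fix a generation $g$ and a nonzero vector $\mu\in\mathbb F_q^m$. Following [4], node $i$ *knows* $\mu$ if $W_i^g$ is not orthogonal to $\mu$. Knowledge is never lost. A helper that knows $\mu$ is called *informed*, and a uniform vector from its space is orthogonal to $\mu$ with probability $1/q$.

A pull in a mixing minislot *misses* if the target is uninformed or the drawn vector is orthogonal to $\mu$. A caller that does not miss, and keeps the answer, knows $\mu$ afterwards.

**Lemma 5.** *Let $N$ and $N'$ be the numbers of informed nodes at the start of a calm mixing minislot of period $g$ and at the start of the next minislot.*

*(a) If $N\le n/2$, then $N'\ge1.1N$, except with probability $2e^{-N/20}$.*

*(b) If $N\ge n/2$, the probability that the next minislot is calm and $n-N'>(n-N)/2+3n/q$ is at most $e^{-2n/q^2}$.*

**Proof.** (a) Given the pushes, at least $0.45n$ nodes are free, uninformed and not hit. Each independently avoids a miss with probability at least $0.9N/n$. Thus more than $0.2N$ of them become informed, except with probability $e^{-N/20}$.

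An informed node stops being informed only if it is hit by a push or calls an active carrier. The number of such calls is a sum of independent indicators with mean at most $3N/q^3$. It reaches $0.1N$ with probability at most $2^{-N/10}\le e^{-N/20}$.

(b) Put $U=n-N\le n/2$. A node that is uninformed in the next minislot is either non-free by then, or was free and uninformed and missed. If the next minislot is calm, there are at most $n/q$ nodes of the first kind. Uninformed callers miss independently, each with probability at most $U/n+1/q$. The number of these misses has mean at most $U/2+n/q$, and exceeds its mean by $n/q$ with probability at most $e^{-2n/q^2}$. ∎

After $L$ successful steps of type (b), at most $n/(2q)+6n/q\le7n/q$ nodes are uninformed. Further successful steps preserve this bound.

**Lemma 6.** *Each non-source node, with probability $1-O(q^{-1/2})$, decodes every piece $p$ by time $p+D$.*

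**Proof.** When period $g$ starts, the carriers of its pieces are inactive. The carriers of any piece in the support of $\mu$ are informed, so Lemma 4 gives $N\ge n/q^6\ge n^{1/7}$. Since $1.1^{44}>2^6$, at most $44L$ steps of Lemma 5(a) and $L$ steps of Lemma 5(b) leave at most $7n/q$ uninformed nodes. These steps fit into the $48L$ mixing minislots.

Each step fails with probability $\exp(-\Omega(n^{1/7}))$, whereas there are only $q^m=\exp(O(\log^2n))$ vectors per generation. Hence, with probability $1-O(1/q)$, all minislots are calm and, in every ready generation, every nonzero vector is known to all but $7n/q$ nodes.

While these properties hold, consider a free node $i$ in one minislot. It is hit by a push or calls a non-free node with probability at most $3/q^3$. If its fill would name generation $g$, choose a nonzero $\mu$ orthogonal to $W_i^g$ before revealing the call. Any helper that knows $\mu$ can answer the fill, and the target fails to know $\mu$ with probability at most $8/q$.

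A union bound over the $K+D\le2\sqrt q$ minislots shows that node $i$ satisfies the hypotheses of Lemma 3 with probability $1-O(q^{-1/2})$. ∎

**Proof of Theorem 1.** The lower bounds follow from Lemma 1, since $1/n\le1/\ell$. For the upper bound, let $C$ be $K+D+k\ell$ rounded up to a multiple of $\ell$, and run SEED-MIX-FILL once per cycle. By (2), $C\le2\sqrt q$ and $(k\ell+C-K)^2=o(C)$. Lemma 6 gives $\varepsilon C=O(1)$. By Lemma 2, every non-source node has average age at most
$$\lambda\Big(\frac{k+1}2+\frac{\log_3n+O(L)}\ell\Big).\tag{3}$$
For $k=1$, the source has age zero and $L=O(\log\ell+\log\log n)$. ∎

## III. Gossiping with Multiple Files

With several files, the sources must also track one another. When $k\ell$ is small compared with $n$, this requires only a small addition to the protocol.

**Theorem 2.** *If $k\ell\le n^{1/40}$ and $\lambda=1$, then*
$$\Delta^*=\frac{k+1}2+\frac{\log_3n+O(\log(k\ell)+\log\log n)}{\ell}.$$
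*For any $\lambda$, $\Delta^*$ is at most $\lambda$ times an expression of this form.*

**Proof.** Lemma 1 gives the lower bound, and (3) covers the non-source nodes. In the last $k\ell$ minislots of each cycle, let every source pull the last $k\ell$ pieces of the run, one at a time. These pieces form one version of every file.

The targets of these pulls are independent of the run. By Lemma 6, each pull fails with probability $O(q^{-1/2}+k/n)$, so all the pulls of a given source succeed with probability at least $1/2$. An update therefore counts towards the age at a source for $O(C)$ minislots in expectation. The sources contribute $O(\lambda kC/(n\ell))=O(\lambda/\ell)$ to $\Delta$. ∎

This argument does not reach the $n$-file system of [11]. There every node is a source, and wasting a fraction $\varepsilon$ of the calls costs order $\varepsilon n$ in age. Lemma 1 also loses its logarithmic term, since every target holds a fresh version of some file. Both bounds need a further idea.

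**Theorem 3.** *For all $k\le n$, $\ell\le n$ and $\lambda$, a protocol that uses only pulls achieves average age at most $\lambda(k/2+O(\log n))$ for every file at every node. If $\ell=1$ and $\lambda=1$, every protocol, with or without the download limit, satisfies*
$$\Delta\ge\frac k2+\log_3\frac n{\sqrt k}-O(\log\log n).$$
*In particular, $\Delta^*=n/2+\Theta(\log n)$ for $k=n$, $\ell=1$ and $\lambda=1$.*

**Proof of the lower bound.** The idea is that age close to $k/2$ forces nearly periodic deliveries. Only about $\sqrt k$ files are then due at a node at any moment, and their sources are unlikely to have reached it recently.

If $k<36\log_3n$, Lemma 1 suffices. Otherwise, put
$$s=\Big\lfloor\log_3\frac{n}{14\sqrt k\,(\log_3n)^{3/2}}\Big\rfloor,\qquad J=3\sqrt{sk},$$
so that $1\le s\le k/36$ and $J\le k/2$.

Version $v$ of each file is created at time $v$. A *delivery* to a pair $(i,f)$, with $i\ne f$, occurs at time $t$ if the newest version of $f$ at node $i$ increases from some $v'$ to $v$. Its gap is $I=v-v'$ and its delay is $d=t-v$. By the counting argument in Lemma 1, there are at most $nH$ deliveries in total up to time $H$.

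The versions $v'+1,\dots,v$ contribute the following amount to the age of this pair, summed over time:
$$Id+\frac{I(I-1)}2=\Big(k+s-\frac12\Big)I-\frac{k^2}2-G,\qquad G=I(s-d)-\frac{(I-k)^2}2.$$
If the pair is $u$ versions behind at time $H$, those versions contribute $u(u+1)/2\ge(k+s-\frac12)u-(k+s)^2/2$. For each pair, the gaps and $u$ add up to $H$. Hence
$$\sum_{t\le H}\sum_{i,f}X_t^{if}\ge(n-1)k\Big(k+s-\frac12\Big)H-\frac{nHk^2}2-\sum G-\frac{nk(k+s)^2}2,\tag{4}$$
where $\sum G$ runs over all deliveries up to time $H$.

We always have $G\le sk+s^2/2\le2sk$. Call a delivery *lucky* if $G>0$. This requires $d<s$ and $(I-k)^2<2sI$, and hence $|I-k|<J$. Call a delivery *late* if $d\ge k/2$. A late delivery has
$$G\le-\frac{Ik}4-\frac{(I-k)^2}2\le-\frac{7k^2}{32}\le-2sk.$$
It therefore cancels any positive $G$ of the next delivery to the same pair.

Now consider a delivery of version $v'$ at time $t'$ that is not late, or the initial state $v'=t'=0$. If the next delivery to this pair is lucky, its version $v$ satisfies $|v-v'-k|<J$, so $v>v'+k/2>t'$. Also, a chain of calls must lead from $f$ to $i$ within minislots $v+1,\dots,v+s$.

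These calls are independent of the history up to time $t'$. By symmetry and (1), applied to a single source, such a chain exists for a fixed $v$ with probability at most $(3^s-1)/(n-1)\le3^s/n$. There are at most $7\sqrt{sk}$ choices of $v$, and at most $nH+nk$ deliveries and initial states. By the choice of $s$,
$$\mathbb E\Big[\sum G\Big]\le(nH+nk)\cdot7\sqrt{sk}\,\frac{3^s}n\cdot2sk\le(nH+nk)k.$$
Divide (4) by $nkH$ and let $H\to\infty$. This gives $\Delta\ge k/2+s-4$. ∎

### A. An Achievable Gossiping Protocol: MIX-FILL

We now drop the seeding rule and enlarge the generations. Set
$$T=0,\qquad R=\lceil4\log_2n\rceil,\qquad m=1100R,\qquad L=\lceil\log_2\log_2n\rceil,\qquad q=2^L.$$
First let $\ell=1$ and $k\ge m$, so that the pieces of a generation have distinct sources. Every node is a helper. In minislot $p$, the source of piece $p$ adds that piece to its own space instead of pulling. All other nodes pull, under the Mix and Fill rules.

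The key property is that any two nodes together can decode every ready generation. No fill then goes unanswered.

**Lemma 7.** *If $K\le n^3$, then with probability at least $1-n^{-10}$, every node decodes every piece $p$ by time $p+8m$.*

**Proof.** Fix a generation $g$ and a vector $\mu$ with $j\ge1$ nonzero coordinates. At least $j$ nodes know $\mu$ when period $g$ starts, and the number $N$ of informed nodes never decreases.

There are no pushes or carriers, and at most one node abstains from pulling in each minislot. The first half of the proof of Lemma 5(a) therefore gives $N'\ge1.2N$, except with probability $e^{-N/20}\le e^{-j/20}$, whenever $N\le n/2$. Lemma 5(b) holds with the abstaining node in place of the non-free nodes.

We have $1.2^R\ge n$. So if $N\le n/2$ after $200R$ minislots, at least $199R$ of these growth steps have failed. This has probability at most
$$\binom{200R}{R}e^{-199Rj/20}\le(200e)^Re^{-9.95Rj}\le e^{-3Rj}\le n^{-17j}.$$
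At most $(mq)^j\le n^j$ vectors have $j$ nonzero coordinates. Summing over all $\mu$ gives failure probability at most $2n^{-16}$.

Next, $200R+L\le m/5$. By Lemma 5(b), every $\mu$ has at most $7n/q$ uninformed nodes throughout the last $3m/5$ mixing minislots, except with additional probability $mq^me^{-2n/q^2}\le n^{-16}$.

Fix distinct nodes $i$ and $i'$. Each pulls in at least $3m/5-1$ of these minislots, at times fixed in advance. If neither knows $\mu$ at the end, all these pulls have missed. Given the past, and while the preceding bound holds, the two nodes miss independently, each with probability at most $8/q$. Summed over all pairs and vectors, the probability of this event is at most
$$n^2q^m(8/q)^{6m/5-2}\le n^2q^{-m/10}\le n^{-16}.$$

Now take a union bound over the generations. With probability at least $1-n^{-10}$, no nonzero vector is orthogonal to the spaces of two distinct nodes in any ready generation. That is,
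$$W_i^g+W_{i'}^g=\mathbb F_q^m\qquad\text{for all }i\ne i'\text{ and all ready }g.$$
If $W_i^g$ is not full, every other node thus has a vector outside it. Every fill that names a generation is answered, and Lemma 3 applies to all nodes. ∎

**Proof of the upper bound in Theorem 3.** If $k<m$, add dummy files at other nodes to make $k=m$. This changes the bound by $O(\lambda\log n)$. For $\ell=1$, apply Lemmas 2 and 7 with $K=mk^2\le n^3$, $D=8m$, $C=K+D$ and $\varepsilon=n^{-10}$. The age of each file at each node is at most $\lambda(k/2+8m+O(1))$.

For $\ell\le n$, run $\ell$ copies of the protocol. Copy $j$ uses the $j$th minislot of every slot and carries the $j$th piece of every sampled version. The delay in slots is unchanged, and a cycle fails with probability at most $n^{-9}$. Since the age does not increase within a slot, the same bound follows. ∎

We close with two remarks. First, staggering the samples is essential. Let $k=n$, $\ell=1$ and $\lambda=1$, and suppose that, as in [11], all files are sampled only at the starts of cycles long enough to deliver them all. Under the download limit, such cycles last at least $n-1$ slots, so an update waits at least $(n-2)/2$ slots on average to be sampled. A node then needs at least $j$ further slots to receive its $j$th file. Hence $\Delta\ge(1-1/n)(n-1)\ge n-2$ for every batch protocol, which is asymptotically twice the optimum.

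Second, the results determine the leading term for any number of files. If $\lambda=1$ and $\ell\le n^{1/80}$, then uniformly over $1\le k\le n$,
$$\Delta^*=(1+o(1))\Big(\frac{k+1}2+\frac{\log_3n}\ell\Big).$$
This follows from Theorem 2 when $k\le n^{1/80}$, and from Lemma 1 and Theorem 3 otherwise.

## IV. Conclusion

We sharpened the $O(1)$ and $O(n)$ age bounds of [11] to asymptotically optimal ones, for nodes that download one packet at a time and may answer all their callers. A single file with $\ell\le n^{1/40}$ pieces has optimal age $(1+o(1))\lambda(1+\log_3n/\ell)$. For $n$ unsliced files updated in every slot, the optimal age is $n/2+\Theta(\log n)$.

The constants in the error terms are large, and we make no claim about networks of practical size. The coefficient of $\log n$ for $n$ files remains open. So does the single-file optimum without the download limit, where our bounds leave a gap of $\lambda/2$ beyond the error terms.
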